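# Sampling Strategies for Gain, Passivity and Conic Relations of Linear Time-Varying Systems Without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative experiments can determine the $\mathcal L^2$-gain, passivity indices and conic relations of an unknown linear time-invariant system, because time reversal gives access to its adjoint. We show that time invariance is not needed. We consider causal linear time-varying systems on a horizon of $n$ samples that can be restarted from rest and are observed in white Gaussian noise. We give a randomized sampling strategy whose estimates are, with prescribed probability, valid bounds for every such system. For a single input single output system with $d$ states, gain at most one and noise-to-input power ratio at most $d/n$, the bounds on the squared gain, the passivity indices and the squared minimal cone radius are accurate to $\varepsilon$ after $O(d\varepsilon^{-2}\log^3 n)$ experiments. This count is for fixed confidence and omits factors logarithmic in $1/\varepsilon$; the shortage of passivity also requires a fixed bound on the inverse system. For small $\varepsilon$ and long horizons, order $d\varepsilon^{-2}$ experiments are necessary. In contrast, identifying a first-order time-varying system, or merely finding an input that attains half of its gain, takes order $n$ experiments in the worst case, even without noise.

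## I. Introduction

The classical feedback theorems need very little information about a plant. A bound on its gain, a passivity index or a cone containing its input-output relation is enough to design a stabilizing controller [1]. A model contains much more information, and obtaining one is often the most expensive part of a design. This motivates determining such properties directly from experiments, in the hope that one number is cheaper to learn than a model.

For linear time-invariant (LTI) systems, power iterations for the $\mathcal L^2$-gain were developed in [2]–[4]. Koch, Montenbruck and Allgöwer [5] extended them to a framework of gradient and saddle point schemes that also covers passivity and conic relations. These schemes evaluate the adjoint system by reversing signals in time, which requires time invariance. Their noise-free gain and passivity estimates are Rayleigh quotients, and hence approach the true value from the side that is unsafe for controller design.

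Moreover, for LTI systems there is little to be saved. Without noise, one impulse response identifies a single input single output (SISO) system. With noise, estimating the gain of a SISO finite impulse response system saves at most a logarithmic factor over identification [6]. For broad classes of supply rates, noise-free data prove dissipativity of all compatible systems only if they identify the system [7], [8].

Linear time-varying (LTV) systems include periodic, switched and multirate plants with a fixed schedule, as well as linearizations along trajectories. Under uniform observability they can be identified from an ensemble of experiments [9], but time reversal no longer gives their adjoint. Computation without the adjoint has recently been studied in numerical linear algebra. The random search in [10] maximizes the Rayleigh quotient from forward products and converges almost surely. In [11] it is shown that fewer than $n$ forward products do not uniquely determine the norm of a general $n\times n$ matrix, and that randomized estimation takes order $\varepsilon^{-2}$ products already for rank one. A plain Gaussian sketch needs a number of products proportional to the stable rank, which can be of order $n$ for a first-order system.

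In this paper we show that, for LTV systems of bounded order with small noise, the properties considered in [5] can be determined from a number of experiments polylogarithmic in $n$. No observability, fading memory, slow variation or spectral gap is assumed. In the worst case, this is exponentially fewer experiments than identification needs. The approach has the following form.

*Sampling strategy for time-varying systems*

1. Express the property through the largest eigenvalue of a symmetric matrix.
2. Run a power iteration on this matrix.
   - a) Replace the adjoint by an unbiased estimate from white noise inputs that are switched on and off on dyadic time scales.
   - b) Add a dither whose size is read from the same experiments.
3. Report the growth rate of the iterates.

In general the iterates are dominated by sampling error and do not approach a worst-case input. We prove that no method can find such an input at this cost. The error is, however, spread so evenly over the input space that it hardly changes the growth rate.

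Several ingredients have precedents. Unbiased adjoint experiments for multivariable LTI systems appear in [12], where they rest on time reversal. Dyadically masked random inputs are used to recover hierarchical matrices when the transpose is available [13], [14]. Measuring random iterates by their error in each fixed direction is the viewpoint of [15], and a related second moment recursion is used for Oja's method in [16]. Probabilistic upper bounds from the exact power method go back to [17]. What we add is the variance bound that causality gives for the sampled adjoint, the dither that makes the result valid without prior knowledge, and the resulting separation between system analysis and identification.

### A. Outline

Sec. II presents the sampling strategy and its guarantees, including multivariable systems and measurement noise, and applies it to gain, passivity and conic relations. Sec. III shows that the noise-free SISO count is optimal up to logarithmic factors. Sec. IV gives two extensions. Sec. V contains the examples that separate our count from the cost of identification, and Sec. VI concludes.

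## II. System Analysis for Discrete Time LTV Systems

We consider a causal linear system with $m$ inputs and $m$ outputs at times $1,\dots,n$, where $n\ge2$. With $q=nm$, it is described by $y=Gu$ for an unknown block lower triangular matrix $G\in\mathbb R^{q\times q}$. An *experiment* applies an input $u$ to the system at rest and returns
$$Gu+\sigma e,$$
where $\sigma\ge0$ and $e$ is a fresh standard Gaussian vector. Inputs may be random and may depend on earlier data. Their mean power is at most one, i.e., $\mathbb E\|u\|^2\le q$.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. As in the discrete time part of [5], all properties refer to the finite horizon. The gain, the input-feedforward passivity index and the minimal cone radius are
$$\gamma=\|G\|,\qquad \nu=\min_{\|u\|=1}\langle u,Gu\rangle,\qquad r=\min_{c\in\mathbb R}\|G-cI\|.$$
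The shortage of passivity $s$ is the infimum of all $s'$ such that $\langle u,Gu\rangle+s'\|Gu\|^2\ge0$ for all $u$.

Let $H_t$ be the submatrix of $G$ that maps the inputs at times $\le t$ to the outputs at times $\ge t$. The cost of the strategy is governed by
$$h=\max_t\|H_t\|_F .$$
Suppose the system has $d$ states, i.e., a realization
$$x(t+1)=A_tx(t)+B_tu(t),\qquad y(t)=C_tx(t)+D_tu(t),$$
with $x(t)\in\mathbb R^d$, $x(1)=0$ and arbitrary coefficient sequences. Inputs before time $t$ then act on the outputs from time $t$ onwards only through $x(t)$. Hence $\operatorname{rank}H_t\le d+m$ and
$$h^2\le(d+m)\gamma^2. \tag{1}$$
A small order is not necessary for a small $h$. For example, $m=1$ and $|G_{tt'}|\le1/(1+t-t')$ for $t'\le t$ give $h^2\le1+\log n$.

### A. Sampling the Adjoint

We define pairs $(I_\alpha,J_\alpha)$ of time intervals on $L=1+\lceil\log_2n\rceil$ levels. Level $0$ consists of the pairs $I_\alpha=J_\alpha=\{t\}$. For level $\ell=1,\dots,L-1$, cut the time axis into consecutive intervals of length $2^\ell$. Each gives a pair, with $I_\alpha$ its first half and $J_\alpha$ its second half. Times beyond $n$ are dropped, as are pairs with empty $J_\alpha$. Every $(t,t')$ with $t'\le t$ lies in exactly one set $J_\alpha\times I_\alpha$.

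For a signal $v$, let $v_I$ be $v$ with all samples outside $I$ set to zero. A *probe* of level $\ell$ is an experiment whose input $\omega$ is standard Gaussian on the intervals $I_\alpha$ of that level and zero elsewhere. Denote its output by $\psi$.

For $\ell\ge1$ the input vanishes on $J_\alpha$. By causality, on every level the output on $J_\alpha$ thus depends only on inputs up to time $\min J_\alpha$. Therefore
$$\mathbb E\|\psi_{J_\alpha}\|^2\le h^2+\sigma^2m|J_\alpha|. \tag{2}$$

Perform $K\ge8$ independent probes on each level. For the $i$th probe on the level of $\alpha$, write $\omega_{\alpha i}=\omega_{I_\alpha}$ and $\psi_{\alpha i}=\psi_{J_\alpha}$. The intervals $I_\alpha$ of one level are disjoint, and the maximal lengths of the $J_\alpha$ sum over the levels to at most $2n$. For every unit vector $v$, (2) gives
$$\sum_\alpha\|v_{I_\alpha}\|^2\,\mathbb E\|\psi_{\alpha1}\|^2\le V:=Lh^2+2\sigma^2q. \tag{3}$$

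We process five signals at a time, for a reason that will appear in Lemma 1. For $W\in\mathbb R^{q\times5}$, our substitute for $G^\top W$ is
$$\mathcal A(W)=\hat G^\top W+\sum_\alpha\tau_\alpha\Xi_\alpha, \tag{4}$$
where
$$\hat G=\frac1K\sum_{\alpha,i}\psi_{\alpha i}\,\omega_{\alpha i}^\top,\qquad \tau_\alpha^2=\frac{\kappa}{K^2}\sum_{i=1}^K\|W^\top\psi_{\alpha i}\|^2,\qquad\kappa=2^{12}.$$
The dither matrices $\Xi_\alpha\in\mathbb R^{q\times5}$ are drawn independently. They have standard Gaussian entries in the rows belonging to $I_\alpha$ and zeros elsewhere. Evaluating (4) takes $KL$ experiments.

The first proposition describes the error of (4) in one fixed direction.

**Proposition 1.** *Fix $W$ and a unit vector $v$, and let*
$$\Delta=\frac1K\sum_\alpha\|v_{I_\alpha}\|^2\,\mathbb E\|W^\top\psi_{\alpha1}\|^2 .$$
*Then*
$$\mathcal A(W)^\top v=W^\top Gv+\xi+\tau\eta,$$
*where $\eta$ is standard Gaussian in $\mathbb R^5$ and independent of $(\xi,\tau)$, and*
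$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le2\Delta,\qquad(\mathbb E\|\xi\|^8)^{1/4}\le98\Delta .$$
*Furthermore, $\tau^2=\kappa\Delta X$, where $X$ is a fixed convex combination of possibly dependent $\chi^2_K/K$ variables.*

*Proof.* The expectation of $\psi_{\alpha i}\omega_{\alpha i}^\top$ is the part of $G$ on $J_\alpha\times I_\alpha$. Hence $\mathbb E\hat G=G$, and $\xi=W^\top(\hat G-G)v$ has mean zero.

Fix a column $w$ of $W$ and one probe. Collect the random entries of its input and its measurement noise in a standard Gaussian vector $g$. For the pairs of its level, write
$$\langle w,\psi_{J_\alpha}\rangle=\langle a_\alpha,g\rangle,\qquad\langle\omega_{I_\alpha},v\rangle=\langle b_\alpha,g\rangle.$$
The probe contributes $g^\top Mg/K$ to $w^\top\hat Gv$, where $M=\sum_\alpha a_\alpha b_\alpha^\top$. The $b_\alpha$ have disjoint supports and norms $\|v_{I_\alpha}\|$. Thus
$$\operatorname{Var}(g^\top Mg)=\|M\|_F^2+\operatorname{tr}M^2\le2\|M\|_F^2=2\sum_\alpha\|a_\alpha\|^2\|v_{I_\alpha}\|^2 .$$
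Summing over the independent probes and the five columns gives $\mathbb E\|\xi\|^2\le2\Delta$.

By Gaussian hypercontractivity [18, Ch. 5], a polynomial $f$ of degree at most two in Gaussian variables satisfies $(\mathbb Ef^8)^{1/8}\le7(\mathbb Ef^2)^{1/2}$. We apply this to each component of $\xi$. Minkowski's inequality then gives $(\mathbb E\|\xi\|^8)^{1/4}\le49\,\mathbb E\|\xi\|^2\le98\Delta$.

Given the probes, $\sum_\alpha\tau_\alpha\Xi_\alpha^\top v$ is centered Gaussian with covariance $\tau^2I_5$, where $\tau^2=\sum_\alpha\tau_\alpha^2\|v_{I_\alpha}\|^2$. For each $\alpha$ and $w$, the $K$ variables $\langle w,\psi_{\alpha i}\rangle$ are independent, identically distributed centered Gaussians. This gives the stated form of $\tau^2$. ∎

The error $\xi$ could cancel the component of an iterate that we want to grow. The next two lemmas show that the dither compensates for this risk, whatever the size of $\Delta$. We use the convention $1/0=\infty$.

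**Lemma 1.** *For $x\in\mathbb R^5$, a number $\tau\ge0$ and a standard Gaussian $\eta\in\mathbb R^5$,*
$$\mathbb E\|x+\tau\eta\|^{-2}\le(\|x\|^2+\tau^2)^{-1}.$$

*Proof.* The case $\tau=0$ is trivial, so by scaling let $\tau=1$. We use $z^{-1}=\int_0^\infty e^{-tz}\,dt$ and substitute $a=2t/(1+2t)$:
$$\mathbb E\|x+\eta\|^{-2}=\int_0^\infty(1+2t)^{-5/2}e^{-t\|x\|^2/(1+2t)}\,dt=\frac12\int_0^1\sqrt{1-a}\;e^{-a\|x\|^2/2}\,da .$$
The claim follows from $\sqrt{1-a}\le e^{-a/2}$. ∎

**Lemma 2.** *The variables of Prop. 1 satisfy, for every $x\in\mathbb R^5$,*
$$\mathbb E\|x+\xi+\tau\eta\|^{-2}\le\|x\|^{-2}.$$

*Proof.* We may assume $\Delta>0$ and $x\ne0$. Scaling $x$ and $W$ together, we may assume $\|x\|=1$. By Lemma 1 it suffices to show
$$\mathbb E(\|x+\xi\|^2+\tau^2)^{-1}\le1.$$
We have $\mathbb EX=1$. Jensen's inequality and $K\ge8$ give
$$\mathbb EX^2\le1+\frac2K\le\frac54,\qquad\mathbb EX^{-2}\le\frac{K^2}{(K-2)(K-4)}\le4 .$$
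If $\kappa\Delta\ge2$, then $\mathbb E\tau^{-2}\le2/(\kappa\Delta)\le1$ and we are done.

For $\kappa\Delta<2$ we use the pointwise inequality
$$\frac1{\|x+\xi\|^2+\tau^2}\le1-2\langle x,\xi\rangle+25\|\xi\|^2+\frac{16\|\xi\|^4}{\tau^2}-\frac{\min(\tau^2,1)}8 . \tag{5}$$
If $\|\xi\|>1/2$, the fourth term alone bounds the left side, and the other terms have a positive sum. If $\|\xi\|\le1/2$, then $b=\|x+\xi\|^2$ lies in $[1/4,9/4]$ and $|b-1|\le\frac52\|\xi\|$. In this case (5) follows from
$$\frac1b=1-(b-1)+\frac{(b-1)^2}b\le1-2\langle x,\xi\rangle+25\|\xi\|^2$$
and
$$\frac1b-\frac1{b+\tau^2}\ge\frac{\min(\tau^2,1)}{b(b+1)}\ge\frac{\min(\tau^2,1)}8 .$$

It remains to take expectations. By Prop. 1 and the Cauchy–Schwarz inequality,
$$16\,\mathbb E\frac{\|\xi\|^4}{\tau^2}\le16\,(98\Delta)^2\frac2{\kappa\Delta}\le76\Delta .$$
Since $\kappa\Delta<2$ and $\min(X,1)\ge X-X^2/4$,
$$\mathbb E\min(\tau^2,1)\ge\frac{\kappa\Delta}2\,\mathbb E\min(X,1)\ge\frac{\kappa\Delta}4 .$$
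The right side of (5) therefore has expectation at most $1+(50+76-128)\Delta\le1$. ∎

### B. Dissipation Inequalities

Let $R=R^\top$, $S$ and $Q=Q^\top$ be known $q\times q$ matrices. They may represent dynamic or time-varying weights. The smallest $\lambda$ such that
$$\langle u,Ru\rangle+2\langle y,Su\rangle+\langle y,Qy\rangle\le\lambda\|u\|^2$$
holds for all $u$ and $y=Gu$ is the largest eigenvalue of
$$B=R+S^\top G+G^\top S+G^\top QG .$$

Start from a standard Gaussian matrix $Z_0\in\mathbb R^{q\times5}$. Given $Z_k$, apply each column of $\sqrt q\,Z_k/\|Z_k\|_F$ to the system $K$ times, average the outputs and undo the scaling. This yields
$$Y_k=GZ_k+\sigma_kE_k,\qquad\sigma_k^2=\frac{\sigma^2\|Z_k\|_F^2}{qK},$$
with a fresh standard Gaussian matrix $E_k$. If $Z_k=0$, put $Y_k=0$. With fresh probes and dither, update
$$Z_{k+1}=RZ_k+S^\top Y_k+\mathcal A(SZ_k+QY_k). \tag{6}$$
One iteration takes $K(L+5)$ experiments. For a confidence parameter $\delta\in(0,1/2)$, the estimate after $p$ iterations is
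$$\beta_p=\left(\|Z_p\|_F^2/\delta\right)^{1/(2p)} .$$
The iteration does not use $h$, $d$, $\gamma$ or $\sigma$, and the matrix $\hat G$ never has to be formed.

**Theorem 1.** *Let $G$ be any causal linear system, let $\sigma\ge0$ and let $K\ge8$.*

*(i) With probability at least $1-\delta$, the bound $\beta_p\ge\|B\|$ holds simultaneously for all $p\ge1$.*

*(ii) Let $F=S+QG$, $\theta=V/K$ and $C_0=2^{17}$. For each $p\ge1$, with probability at least $1-\delta$,*
$$\beta_p^2\le\left(\frac{5q}{\delta^2}\right)^{1/p}\Lambda,\qquad\Lambda=\|B\|^2+C_0\theta\left(\|F\|^2+\theta\|Q\|^2\right).$$

*Proof.* The argument of $\mathcal A$ in (6) is $W_k=FZ_k+\sigma_kQE_k$. We apply Prop. 1 conditionally on the past and on $E_k$. For every fixed unit vector $v$, this gives
$$Z_{k+1}^\top v=Z_k^\top Bv+\sigma_kE_k^\top Fv+\xi_k+\tau_k\eta_k . \tag{7}$$

(i) Assume $B\ne0$. Choose $v$ with $Bv=\lambda v$ and $|\lambda|=\|B\|$, and put $x_k=Z_k^\top v$. By Lemma 2,
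$$\mathbb E\left(\|x_{k+1}\|^{-2}\mid\text{past},E_k\right)\le\|\lambda x_k+\sigma_kE_k^\top Fv\|^{-2}.$$
Given the past, $\sigma_kE_k^\top Fv$ is a centered isotropic Gaussian vector in $\mathbb R^5$. Lemma 1 therefore gives
$$\mathbb E\left(\|x_{k+1}\|^{-2}\mid\text{past}\right)\le\|B\|^{-2}\|x_k\|^{-2}.$$
Thus $\|B\|^{2k}/\|x_k\|^2$ is a nonnegative supermartingale. Its initial expectation is at most one, again by Lemma 1. By the maximal inequality for such supermartingales, it stays at or below $1/\delta$ for all $k$ with probability at least $1-\delta$. On this event, $\|Z_p\|_F^2\ge\|x_p\|^2\ge\delta\|B\|^{2p}$ for all $p$.

(ii) Let $\rho_k=\|\mathbb EZ_kZ_k^\top\|$, so that $\rho_0=5$ and $\mathbb E\|Z_k\|_F^2\le q\rho_k$. Then $\mathbb E\sigma_k^2\le\sigma^2\rho_k/K\le\theta\rho_k$, and
$$\|\mathbb EW_kW_k^\top\|\le\left(\|F\|^2+5\theta\|Q\|^2\right)\rho_k .$$
The probes of iteration $k$ are independent of $W_k$. Hence, by (3), the corresponding quantity $\Delta_k$ of Prop. 1 satisfies
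$$\mathbb E\Delta_k\le\theta\,\|\mathbb EW_kW_k^\top\| .$$
Each of the last three terms in (7) has conditional mean zero given the terms before it. The second moments therefore add:
$$\mathbb E\|Z_{k+1}^\top v\|^2\le\|B\|^2\rho_k+5\theta\|F\|^2\rho_k+(2+5\kappa)\,\mathbb E\Delta_k\le\Lambda\rho_k .$$
Maximizing over $v$ gives $\rho_{k+1}\le\Lambda\rho_k$. Thus $\mathbb E\|Z_p\|_F^2\le5q\Lambda^p$, and Markov's inequality completes the proof. ∎

The total error in $Z_p$ may be $q$ times larger, in mean square, than the error in any one direction. This factor is paid only once, and the root of order $2p$ reduces it to a logarithmic cost.

The probabilities refer to the randomization and the noise, for an arbitrary fixed $G$. There is thus no conflict with the non-identifiability results in [7], [8], [11], which concern all systems compatible with the data.

Prior knowledge is needed only to choose $K$ and $p$ for a prescribed accuracy.

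**Assumption 1.** $\gamma\le1$, $h\le\bar h$ and $\sigma\le\bar\sigma$, where $\bar h\ge1$ and $\bar\sigma\ge0$ are known.

By (1), $\bar h^2=d+m$ is admissible for systems with $d$ states. For $\varepsilon\in(0,1/2)$, we say that a strategy *bounds a quantity to accuracy $\varepsilon$* if the following two conditions hold.

- For every causal $G$ and every $\sigma$, its output is an upper bound on the quantity with probability at least $1-\delta$.
- Under Assumption 1, its output is an upper bound that is too large by at most $\varepsilon$ with probability at least $1-2\delta$.

**Theorem 2.** *If $\|R\|,\|S\|,\|Q\|\le1$, then $\lambda_{\max}(B)$ can be bounded to accuracy $\varepsilon$ with*
$$N(\varepsilon,\delta)=O\!\left(\frac{\bar h^2\log n+\bar\sigma^2nm}{\varepsilon^2}\,\log n\,\log\frac{nm}\delta\right) \tag{8}$$
*experiments. The implied constant is absolute.*

*Proof.* Run (6) with $R+5I$ in place of $R$, so that $B$ becomes $B'=B+5I$. Choose
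$$K=\left\lceil\frac{5C_0(L\bar h^2+2\bar\sigma^2q)}\varepsilon\right\rceil,\qquad p=\left\lceil\frac{20}\varepsilon\log\frac{5q}{\delta^2}\right\rceil,$$
and output $\beta_p-5$. This takes $pK(L+5)$ experiments, which is (8). Since $\lambda_{\max}(B)\le\|B'\|-5$, Thm. 1(i) gives the first condition.

Under Assumption 1 we have $I\preceq B'\preceq9I$, so $\|B'\|=\lambda_{\max}(B)+5$. Moreover, $\|F\|\le2$ and $\theta\le\varepsilon/(5C_0)$, which gives $\Lambda\le\|B'\|^2+\varepsilon\le(\|B'\|+\varepsilon/2)^2$. On the event of Thm. 1(ii),
$$\beta_p\le e^{\varepsilon/40}\left(\|B'\|+\varepsilon/2\right)\le\|B'\|+\varepsilon .\qquad∎$$

For a SISO system with $d\ge1$ states, $\bar\sigma^2\le d/n$ and fixed $\delta$, the count (8) is $O(d\varepsilon^{-2}\log^3n)$.

### C. $\mathcal L^2$-Gain

The choice $R=S=0$, $Q=I$ gives $B=G^\top G$. Thm. 2 hence bounds $\gamma^2$ to accuracy $\varepsilon$. Without noise, no normalization of the gain is needed.

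**Proposition 2.** *Let $\sigma=0$ and let $G$ have at most $d$ states, with $d$ known. Then $O\big((d+m)\varepsilon^{-2}\log^2n\,\log(nm/\delta)\big)$ experiments give an estimate with $\gamma\le\hat\gamma\le(1+\varepsilon)\gamma$ with probability at least $1-2\delta$.*

*Proof.* Run (6) with $R=S=0$ and $Q=I$. Then $\|B\|=\gamma^2$ and $\|F\|=\gamma$, so $\Lambda\le(\gamma^2+C_0\theta)^2$. By (1), the choice $K=\lceil C_0L(d+m)/\varepsilon\rceil$ gives $C_0\theta\le\varepsilon\gamma^2$. With $p=\lceil\varepsilon^{-1}\log(5q/\delta^2)\rceil$, Thm. 1 yields
$$\gamma^2\le\beta_p\le e^{\varepsilon/2}(1+\varepsilon)\gamma^2\le(1+\varepsilon)^2\gamma^2.$$
Take $\hat\gamma=\sqrt{\beta_p}$. ∎

### D. Passivity

For $R=Q=0$ and $S=-I/2$ we have $\lambda_{\max}(B)=-\nu$. Thm. 2 thus gives a lower bound on $\nu$, which is the direction needed in the passivity theorem. The shortage of passivity is a generalized eigenvalue, and we reach it by bisection.

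**Proposition 3.** *Add to Assumption 1 that $\|Gu\|\ge\mu\|u\|$ for all $u$, with a known $\mu\in(0,1]$. Then $s$ can be bounded to accuracy $\varepsilon$ with $kN(\mu^3\varepsilon/4,\delta/k)$ experiments, where $k=O(\log(1/(\mu\varepsilon)))$.*

*Proof.* Let
$$\varphi(s')=\lambda_{\max}\!\left(-\tfrac12(G+G^\top)-s'G^\top G\right).$$
For every $G$, $\varphi(s')\le0$ implies $s\le s'$. Under the assumptions, $|s|\le1/\mu$, and $\varphi(s')\le-\mu^2(s'-s)$ for $s'\ge s$.

For $|s'|\le2/\mu$, the weights defining $\frac\mu2\varphi(s')$ have norm at most one. Thm. 2 therefore bounds $\varphi(s')$ to accuracy $\mu^2\varepsilon/2$ at the stated cost per run. We accept $s'$ if this bound is nonpositive.

First test $2/\mu$, and output $+\infty$ if it is rejected. Otherwise bisect $[-2/\mu,2/\mu]$ down to length $\varepsilon/2$, keeping an accepted right endpoint, and output this endpoint. If all bounds are valid, no $s'<s$ is accepted. If they are also accurate, every tested $s'\ge s+\varepsilon/2$ is accepted, so the output is at most $s+\varepsilon$. A union bound over the at most $k$ runs finishes the proof. ∎

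### E. Conic Relations

For the minimal cone, the center has to be found as well.

**Proposition 4.** *The squared radius $r^2$ can be bounded to accuracy $\varepsilon$ with $kN(\varepsilon/5,\delta/k)$ experiments, where $k=O(\log(1/\varepsilon))$. With its bound $\hat r^2$, the strategy returns a center $\hat c$. For every causal $G$, the conic relation $\|G-\hat cI\|\le\hat r$ holds with probability at least $1-\delta$.*

*Proof.* The convex function $f(c)=\|G-cI\|^2$ equals $\lambda_{\max}(B)$ for $R=c^2I$, $S=-cI$ and $Q=I$. For $|c|\le1$, Thm. 2 gives a bound $\hat f(c)$ of accuracy $\varepsilon'=\varepsilon/5$. If $\gamma\le1$, each parabola $c\mapsto\|Gu-cu\|^2$ with $\|u\|=1$ has its vertex in $[-1,1]$. Hence $f$ has a minimizer in $[-1,1]$. It is also $4$-Lipschitz there.

Starting from $[-1,1]$, evaluate $\hat f$ at the quartile points $c_1<c_2<c_3$ of the current interval. Stop if the interval has length at most $\varepsilon'$. Otherwise proceed as follows.

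- If $\hat f(c_1)>\hat f(c_2)+\varepsilon'$, delete the first quarter and repeat.
- Else, if $\hat f(c_3)>\hat f(c_2)+\varepsilon'$, delete the last quarter and repeat.
- Else stop.

Return $\hat c=c_2$ and $\hat r^2=\hat f(c_2)$. This takes at most $k=O(\log(1/\varepsilon))$ runs, and the cone is valid whenever all their bounds are.

Suppose that Assumption 1 holds and all bounds are accurate. A deletion next to $c_i$ implies $f(c_i)>f(c_2)$, so by convexity it removes no minimizer. If the procedure stops because the interval is short, then $f(c_2)\le r^2+2\varepsilon'$. In the other case $f(c_1),f(c_3)\le f(c_2)+2\varepsilon'$, and convexity gives $f\ge f(c_2)-4\varepsilon'$ on the whole interval. In both cases $\hat r^2\le r^2+5\varepsilon'$. ∎

## III. Necessary Number of Experiments

We now show that the factor $d/\varepsilon^2$ cannot be improved and that some growth with the horizon is unavoidable. The proof combines the rotation argument for adaptive matrix-vector queries [19] with the standard second moment computation for spiked covariance matrices [20]. The restriction to long horizons is natural, since $n$ impulse experiments identify any noise-free SISO system.

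**Theorem 3.** *There are absolute constants $c_0,C_1>0$ with the following property. Let $m=1$, $\sigma=0$, $d\ge1$, $0<\varepsilon\le10^{-3}$ and $n\ge C_1d/\varepsilon^2$. Fix one of the quantities $\gamma^2,\nu,s,r^2$. Suppose that a randomized adaptive strategy with $N$ experiments estimates it within $\varepsilon$, with probability at least $2/3$, for every system with $d$ states and $\|u\|/4\le\|Gu\|\le\|u\|$. Then*
$$N\ge c_0\,\frac{d+\log(\varepsilon^2n)}{\varepsilon^2}.$$

*Proof.* Take $P$ consecutive time segments of length $n'+d$, with $P$ and $n'$ chosen below, and let $G=\frac12I+G_0$. In segment $j$, the matrix $G_0$ maps the first $n'$ inputs to the last $d$ outputs through a matrix $M_j\in\mathbb R^{d\times n'}$. It is zero elsewhere. This system has $d$ states, which are accumulated, read out and reset in each segment.

Let $a=\max_j\|M_j\|$. By singular value decompositions of the $M_j$, the matrix $G$ is orthogonally similar to a direct sum of scalars $1/2$ and blocks $\left(\begin{smallmatrix}1/2&0\\a_i&1/2\end{smallmatrix}\right)$ with $a_i\ge0$ and $\max_ia_i=a$. Hence
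$$\gamma=\frac{a+\sqrt{1+a^2}}2,\qquad\nu=\frac{1-a}2,\qquad s=2a-2,\qquad r=a .$$
For $a\in[1/10,1/4]$ the system is admissible. On this range each of $\gamma^2,\nu,s,r^2$ is monotone in $a$, with slope at least $1/5$ in absolute value.

Put $\zeta=500\varepsilon\le1/2$ and
$$M_j=\frac{\Sigma_j^{1/2}\Gamma_j}{8\sqrt{n'}},$$
with independent standard Gaussian matrices $\Gamma_j$. Under the null hypothesis, all $\Sigma_j$ equal $I_d$. Under the alternative, one uniformly chosen segment $j_*$ has $\Sigma_{j_*}=I_d+\zeta bb^\top$, with $b$ uniform on $\{\pm d^{-1/2}\}^d$.

For $n'\ge d$, the singular values of $\Gamma_j$ differ from $\sqrt{n'}$ by at most $\sqrt d+t$, except with probability $2e^{-t^2/2}$ [21, Thm. II.13]. Let $n'=\lceil C(d+\log P)/\zeta^2\rceil$ with a large absolute constant $C$. Then, with probability at least $0.95$, all singular values of all $\Gamma_j/\sqrt{n'}$ lie within $\zeta/20$ of one.

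On this event, $|8a-1|\le\zeta/20$ under the null hypothesis, and $1+\zeta/3\le8a\le2$ under the alternative. The two resulting ranges of the quantity are more than $2\varepsilon$ apart. The strategy thus gives a test that is correct with probability at least $0.95\cdot\frac23$ under each hypothesis. The two laws of the data therefore have total variation distance greater than $1/4$. Their $\chi^2$-divergence is at least four times the square of this distance, and hence exceeds $1/4$.

Suppose $N\le n'$. By Gram–Schmidt orthogonalization, each experiment can be answered by revealing, for each $j$, the vector $M_jz$ for one unit vector $z$ orthogonal to those used before in that segment. By rotation invariance, given the $\Sigma_j$ and the past, these vectors are independent and centered Gaussian with covariances $\Sigma_j/(64n')$. The data are therefore a randomized function of $N$ independent samples from each segment.

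For one sample, the product of the likelihood ratios for two spikes $b,b'$ has null expectation
$$\det\left(I-\zeta^2bb^\top b'b'^\top\right)^{-1/2}=\left(1-\zeta^2\langle b,b'\rangle^2\right)^{-1/2}.$$
Two independent choices of $j_*$ agree with probability $1/P$. With $b'$ an independent copy of $b$, it follows that
$$\chi^2\le\frac{\mathbb E\left(1-\zeta^2\langle b,b'\rangle^2\right)^{-N/2}-1}P\le\frac{\mathbb E\,e^{N\zeta^2\langle b,b'\rangle^2}-1}P .$$
The right side is at most $1/4$ if $N\zeta^2\le\log(1+P/4)$. It is also at most $1/4$ if $N\zeta^2\le d/8$. Indeed, for a standard Gaussian $g$ and $0\le t<d/2$,
$$\mathbb E\,e^{t\langle b,b'\rangle^2}=\mathbb E\,e^{\sqrt{2t}\,g\langle b,b'\rangle}\le\mathbb E\,e^{tg^2/d}=(1-2t/d)^{-1/2}.$$
Both cases are therefore impossible. Thus $N$ is at least a constant times $(d+\log P)/\varepsilon^2$, and the same holds if $N>n'$.

Finally, put $x=\varepsilon^2n$. Choose $P=1$ if $d\ge\log x$, and $P=\lfloor\sqrt x\rfloor$ otherwise. For large $C_1$, both choices satisfy $P(n'+d)\le n$ and give the claimed bound. ∎

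## IV. Generalizations and Extensions

### A. Nonlinear Systems Along a Trajectory

Let $\mathcal H$ be a causal nonlinear input-output map that is differentiable at a nominal input $\bar u$ and is measured without noise. Its derivative $G=D\mathcal H(\bar u)$ is in general time-varying, even if $\mathcal H$ is time-invariant. If $\mathcal H$ has a continuously differentiable realization with $d$ states, then $G$ has $d$ states.

Replace each evaluation of $Gu$ by $(\mathcal H(\bar u+\varrho u)-\mathcal H(\bar u))/\varrho$. This costs one additional experiment in total, and the initial state need only be repeatable. As $\varrho\to0$, the quotient converges to $Gu$ uniformly on bounded sets. For fixed random draws, the update (6) is continuous in the responses. Hence, for fixed $K$ and $p$, the estimate $\beta_p$ converges almost surely to the one analyzed in Thm. 1.

In this limit the strategy bounds the gain and the passivity index of the linearization along $\bar u$. It makes no statement about other trajectories.

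### B. Noncausal Operators

Thm. 1 uses three facts about the pairs: the sets $J_\alpha\times I_\alpha$ cover the support of $G$ without overlap, the $I_\alpha$ of each level are disjoint, and (3) holds. For a general matrix $G\in\mathbb R^{n\times n}$ and $\sigma=0$, add to every level $\ell\ge1$ a mirrored level with $I_\alpha$ and $J_\alpha$ exchanged. The first two facts then hold.

Suppose that all off-diagonal blocks of this partition have rank at most $d\ge1$, so that $G$ is hierarchically off-diagonal low-rank in the sense of [14]. The submatrix with rows in $J_\alpha$ and columns outside $J_\alpha$ then has rank at most $dL$. Therefore $\mathbb E\|\psi_{J_\alpha}\|^2\le dL\|G\|^2$ on every level, and (3) holds with $V=2dL^2\|G\|^2$. As in Prop. 2,
$$O\!\left(d\varepsilon^{-2}\log^3n\,\log(n/\delta)\right)$$
products with $G$, and none with $G^\top$, give the spectral norm of any such matrix within a factor $1+\varepsilon$ with probability at least $1-2\delta$.

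## V. Examples

We finish with two families of first-order SISO systems for which identification is expensive.

- **(a) Terminal measurement.** Let $\sigma=0$, $y(n)=\sum_{t<n}b_tu(t)$ and $y(t)=0$ for $t<n$, where $b\in\mathbb R^{n-1}$ is an unknown unit vector.
- **(b) Integrator with measured state.** Let $\sigma^2=1/n$, $x(t+1)=x(t)+b_tu(t)/n$ and $y(t)=x(t)$, where $b\in\{\pm1\}^n$ is unknown.

Both families satisfy Assumption 1 with $\bar h=1$ and $\bar\sigma^2=1/n$. On the whole class defined by these bounds, the count (8) is $O(\log^3n)$ for fixed $\varepsilon$ and $\delta$. Family (b) shows that the following obstruction is not caused only by a lack of observability.

**Theorem 4.** *Suppose that a randomized adaptive strategy with $N$ experiments returns, for every system in the family and with probability at least $2/3$, a unit input with $\|Gu\|\ge\gamma/2$. For family (a), $N\ge(n-7)/6$. For family (b) and large $n$, $N$ is at least an absolute constant times $n^{1/3}/\log n$. The same bounds hold for returning a model $\tilde G$ with $\|\tilde G-G\|\le\gamma/4$.*

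*Proof.* A top right singular vector $u$ of such a model satisfies $\|Gu\|\ge\|\tilde G\|-\gamma/4\ge\gamma/2$. It thus suffices to treat the first task.

(a) Here $\gamma=1$, and we may assume $N\le n-2$. Let $b=g/\|g\|$ with $g$ standard Gaussian, and give the strategy the value $\|g\|$ for free. Orthonormalize the $N$ inputs and then the returned input, all restricted to times $t<n$. By rotation invariance, the coordinates of $b$ along these $N+1$ adaptively chosen directions have the same law as its first $N+1$ coordinates. Hence
$$\frac23\cdot\frac14\le\mathbb E\|Gu\|^2\le\frac{N+1}{n-1}.$$

(b) Here $G=T\operatorname{diag}(b)/n$, where $T$ is the strictly lower triangular matrix of ones. The nonzero singular values of $T/n$ are
$$\frac1{2n\sin\frac{(2j-1)\pi}{4n-2}}\le\frac1j,\qquad j=1,\dots,n-1.$$
In particular, $\gamma\to2/\pi$, so $\gamma\ge1/2$ for large $n$.

Let $b$ be uniform. For a fixed unit input, $\|Gu\|\ge1/4$ requires some partial sum of $b_tu(t)$ to have modulus at least $\sqrt n/4$. By Hoeffding's inequality, this has probability at most $2ne^{-n/32}$. The strategy achieves it with probability at least $2/3$. By the data processing inequality for relative entropy, the mutual information between $b$ and the data is therefore at least
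$$\tfrac23\left(n/32-\log(2n)\right)-\log2 . \tag{9}$$

For one experiment, let $\pi_j$ be the second moments of the coordinates of $\operatorname{diag}(b)u$ in the right singular basis of $T$. The power constraint gives $\sum_j\pi_j\le n$. By the Gaussian maximum entropy bound, the experiment adds information at most
$$\frac12\sum_j\log\left(1+\frac{n\pi_j}{j^2}\right)\le\frac k2\log(1+n^2)+\frac{n^2}{2k^2}$$
for every integer $k\ge1$. For $k=\lceil n^{2/3}\rceil$ this is $O(n^{2/3}\log n)$. Summing over the experiments and comparing with (9) proves the claim. ∎

Thm. 4 applies to every gain estimator that reports the Rayleigh quotient of an input it has found, as the schemes in [2], [5], [10] do. To reach a polylogarithmic count on time-varying systems, one has to give up the search for a worst-case input.

## VI. Conclusion

We gave a sampling strategy that bounds the gain, passivity indices and minimal cone of a causal linear time-varying system on a finite horizon. The bounds are valid with prescribed probability for every such system. For systems of bounded order and gain with small noise, and with bounded inverse in the case of the shortage of passivity, they become accurate after polylogarithmically many experiments. In the noise-free SISO case on long horizons, the count is optimal up to logarithmic factors, whereas identification takes a number of experiments proportional to the horizon in the worst case.

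These results concern orders of growth, and the constants in the proofs are large. The exact power of $\log n$ and the optimal dependence on the noise level remain open.
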